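\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rext}{R_{\mathrm{ext}}}

\begin{document}

\title{Time-lagged covariance estimator for assets with random volatility:\\ a phase transition at the edge of the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time-lagged covariance estimator is studied for $N$ assets observed at $T$ moments, at a fixed lag and a fixed ratio $r=N/T$. The returns are complex Gaussian noise multiplied by a common, independent random volatility. For every stationary ergodic volatility with a finite second moment, the limiting distribution of the complex eigenvalues is expressed through a Lyapunov exponent. For IID volatilities with a finite fourth moment, the outer edge of the spectrum has a phase transition at an explicit ratio $r_*$, which is finite for every nonconstant volatility, even a bounded one. Below $r_*$, the density jumps at the edge and, given the volatilities, the local statistics are those of the Ginibre edge. Above $r_*$, under Kesten's moment and nonlattice conditions, the edge is soft with an exponent that varies with $r$, its width is $T^{1/\alpha-1}$ with $1<\alpha<2$, and the eigenvalues there form a conditionally determinantal process with an explicit random kernel. Hence the erfc form-factor conjectured by Jarosz describes the edge for a given volatility sample in the first phase and fails in the second. His conjectured master equation for this model is disproved for all nonconstant IID volatilities with a finite eighth moment.
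\end{abstract}

\maketitle

\section{Introduction}

The complex spectrum of a time-lagged covariance matrix is used to detect delayed dependence in large multivariate systems. This requires a null hypothesis, i.e., the spectrum produced by measurement noise alone. Financial returns are nearly uncorrelated in time, but they share a fluctuating volatility, so white Gaussian noise is an inadequate null hypothesis. This paper determines the noise spectrum when the volatility is random (Sec.~\ref{s:Master}). It then analyzes the outer edge (Sec.~\ref{s:Toy}), where a signal would have to be told apart from the noise.

\subsection{Random volatility and the time-lagged estimator}

\emph{Model.} The return of asset $i=1,\dots,N$ at time $a=1,\dots,T$ is $R_{ia}=\sigma_aX_{ia}$. The $X_{ia}$ are IID standard complex Gaussian variables, independent of the volatilities $\sigma_a>0$. Averages over the volatilities are denoted by $\langle\cdot\rangle$, and Gaussian averages at fixed volatilities by $\E$. Put
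\[
v_a=\sigma_a^2,\qquad m_q=\langle v^q\rangle,\qquad m_1=1 .
\]
For a fixed lag $t\ge1$, the time-lagged covariance estimator (TLCE) has the entries $T^{-1}\sum_{a\le T-t}R_{ia}\overline{R_{j,a+t}}$, that is,
\begin{equation}
\mathbf c(t)=\frac1T XBX^\dagger,\qquad B_{ab}=\sigma_a\sigma_b\,\delta_{a+t,b}.
\end{equation}
Its eigenvalues are $\lambda_1,\dots,\lambda_N$. Throughout, $T\to\infty$ and $N=rT+O(1)$ with $0<r<\infty$.

\emph{Earlier results.} For constant volatility, the limiting density was found by Jarosz~\cite{Jarosz}, who corrected~\cite{BT}. Proofs were given by Bose and Hachem~\cite{BH1} and by Yao and Yuan~\cite{YY}, and stationary Gaussian series were treated in~\cite{BH2}. Nonrigorous diagrammatic equations for a general matrix $B$ appear in~\cite{Jarosz,NT}. Random volatility has been studied mainly for the equal-time estimator~\cite{BBP,MM}, whose spectrum depends only on the marginal law of $\sigma_a$.

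\emph{Two conjectures.} For the model above, Jarosz conjectured a closed master equation which also involves only the marginal law. He further conjectured that at finite $N$ the edge $R_{\mathrm b}$ of a rotationally symmetric spectrum is always rounded by the form-factor
\begin{equation}\label{eq:erfc}
\tfrac12\operatorname{erfc}\big(q_{\mathrm b}\sqrt N\,(|\lambda|-R_{\mathrm b})\big),
\end{equation}
with a fitted constant $q_{\mathrm b}$. This profile is known for Ginibre and IID matrices~\cite{FH,CES}. In deformed Ginibre models, exceptional edge behavior has been found at special points of the boundary~\cite{LZ,AK}.

\subsection{Results and techniques}

\emph{Results.} Theorem~\ref{t:global} gives the correct master equation, and allows volatility clustering. Theorems~\ref{t:density} and~\ref{t:edge} concern IID volatilities with $m_2<\infty$. They show that the whole outer circle changes its nature at
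\begin{equation}\label{eq:rstar}
r_*=\frac1{\sqrt{m_4}-m_2}.
\end{equation}
They also identify the edge point process for $r<r_*$ and, under Kesten's conditions, for $r>r_*$.

\emph{Mechanism.} The lag links the time moments into chains, and the resolvent of $B$ contains products of consecutive variances. Rare volatile stretches of length of order $\log T$ give this resolvent singular values with a power-law tail, even if $\sigma$ is bounded. For $r>r_*$ these stretches control the edge.

\emph{Techniques.} Eigenvalues are removed one at a time by a Kac--Rice (partial Schur) formula, and the remaining determinants are averaged by a duality. This strategy is due to~\cite{EKS,MO,LZ,Fyodorov}, and the duality is an instance of bosonization~\cite{LSZ}. The singularity of the Lyapunov exponent is of the type discovered by Derrida and Hilhorst~\cite{DH} (cf.~\cite{GGG,Havret}). The analysis of the volatile stretches uses the Kesten--Goldie theorem~\cite{KG} and a stopping argument in the style of~\cite{KKS}. The weights in the limiting kernel are P\'olya frequency functions~\cite{Schoenberg}, which also occur in bi-unitarily invariant ensembles (cf.~\cite{KK}).

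\section{Master equation}\label{s:Master}

\subsection{Outline}

\emph{Basic quantities.} The symbols $\|\cdot\|$ and $\|\cdot\|_q$ denote the operator and Schatten norms. Moreover, $|Y|^2=Y^\dagger Y$ and $\phi(x)=x-\log(1+x)\ge0$. Constants $c,C>0$ may change from line to line. Let $M=XBX^\dagger$, with eigenvalues $z_j=T\lambda_j$.

The matrix $B$ is nilpotent, and $e^{i\varphi}B$ is unitarily equivalent to $B$ for every real $\varphi$. Define
\begin{gather*}
S(u)=uB(1-uB)^{-1},\qquad \dot S=u\,\partial_uS=S+S^2,\qquad h(u)=\|S(u)\|_2^2,\\
\mathcal J(u)=S+S^\dagger+2|S|^2,\qquad J(\varrho,\beta)=|\varrho B-\beta|^2+1-\beta^2\quad(\varrho>0,\ 0\le\beta\le1).
\end{gather*}
Since $\det(1-uB)=1$,
\begin{equation}\label{eq:detJ}
\det J(\varrho,\beta)=\det\big(1+(1-\beta)\mathcal J(\varrho)\big)=\det\big(1+s|S(u)|^2\big),\qquad u=\beta\varrho,\quad s=\beta^{-2}-1 .
\end{equation}

\begin{theorem}\label{t:global}
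Let $(v_a)$ be stationary, ergodic and positive, with $m_1=1$. For $0<\beta<1$, the limit $\gamma(\varrho,\beta)=\lim T^{-1}\log\det J(\varrho,\beta)$ exists almost surely and is deterministic. Put
\begin{equation}\label{eq:master}
V(R)=\frac1{2r}\inf_{\varrho>0}\ \sup_{0<\beta<1}F,\qquad F=2r\log\frac r\varrho-2r+2\beta\varrho R+\gamma(\varrho,\beta).
\end{equation}
Almost surely, $N^{-1}\sum_j\delta_{\lambda_j}$ converges weakly to the rotationally symmetric probability measure $\mu$ with $\mu(|\lambda|\le R)=RV'(R+)$.
\end{theorem}

For $t=1$, the recursion for a tridiagonal determinant identifies $\gamma$ as the top Lyapunov exponent of the matrices
\[
\begin{pmatrix}1&\varrho^2v_av_{a+1}\\ 1-\beta^2&\varrho^2v_av_{a+1}\end{pmatrix}.
\]

\subsection{Two exact formulae}

For a $T\times T$ matrix $B'$ and a standard Gaussian vector $x\in\mathbb C^T$, put
\begin{equation}\label{eq:zAn}
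z=x^\dagger B'x,\qquad A=|B'x|^2,\qquad n=|z|^2/A,\qquad B'_x=\Pi_xB'\Pi_x,
\end{equation}
where $\Pi_x$ projects onto $(B'x)^\perp$. Let $M_x=X'B'_xX'^\dagger$, where $X'$ is an independent $(N-1)\times T$ standard Gaussian matrix.

\begin{lemma}[Removal of an eigenvalue]\label{l:KR}
The nonzero eigenvalues $z_j$ of $XB'X^\dagger$ are almost surely simple. For measurable $f\ge0$,
\[
\E\sum_{z_j\ne0}f\big(z_j;\{z_i\}_{i\ne j}\big)=\E\,\frac{1_{z\ne0}\,|\det(z-M_x)|^2}{(N-1)!\,A^{N-1}}\,f(z;\operatorname{spec}M_x).
\]
\end{lemma}

\begin{proof}
Unit eigenvectors $e$ are the zeros of the section $(1-ee^\dagger)XB'X^\dagger e$ over $\mathbb{CP}^{N-1}$. By unitary invariance it suffices to examine $e=e_1$. If $X$ has first row $x^\dagger$ and remaining rows $X'$, the section equals $X'B'x$. It is a submersion in $X$ wherever $B'x\ne0$, which includes all eigenvectors with a nonzero eigenvalue.

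At a zero, $XB'X^\dagger$ is block triangular with diagonal blocks $z$ and $X'B'X'^\dagger$. The derivative of the section in $e$ is the complex linear map $X'B'X'^\dagger-z$. Parametric transversality thus gives simplicity, and the coarea formula applies. Given $x$, the density of $X'B'x$ at zero is $(\pi A)^{-(N-1)}$, and conditioning on this value replaces $X'$ by $X'\Pi_x$. Finally, $\mathbb{CP}^{N-1}$ has volume $\pi^{N-1}/(N-1)!$.
\end{proof}

\begin{lemma}[Duality]\label{l:dual}
Fix $k$. Let $y>0$ and $\mathcal B=\diag(u_1B',\dots,u_kB',\bar u_1B'^\dagger,\dots,\bar u_kB'^\dagger)$. For large $N$,
\begin{equation}\label{eq:dual}
\E\prod_{a=1}^k\Big|\det\Big(1-\frac{u_a}yXB'X^\dagger\Big)\Big|^2=\frac1{b_Ny^{2kN}}\int_{\mathrm U(2k)}\frac{e^{y\Tr U}}{\det U^{N}}\det\big(1-(U\otimes1)\mathcal B\big)\,dU,
\end{equation}
where $b_N\asymp(e/N)^{2kN}N^{-2k^2}$. If $B'=B$, then, with $u_{k+a}=\bar u_a$,
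\begin{equation}\label{eq:Had}
\big|\det\big(1-(U\otimes1)\mathcal B\big)\big|^2\le\prod_{a=1}^{2k}\det J(|u_a|,|U_{aa}|).
\end{equation}
\end{lemma}

\begin{proof}
Write the $2k$ determinants as Berezin integrals over $N$-component vectors $\psi_a$, and let $\Gamma_{ab}=\bar\psi_b\psi_a$. The Gaussian integral over $X$ gives an inverse determinant. Expand its logarithm in traces and move one anticommuting vector around each trace. This changes the sign of the logarithm, and the integrand becomes $e^{\Tr\Gamma}\det(1-(\Gamma\otimes1)\mathcal B/y)$.

The Berezin integral maps $e^{\Tr Y\Gamma}$ to $\det Y^N$. The functional $\int\det U^{-N}(\cdot)\,dU$ maps $e^{\Tr YU}$ to $b_N\det Y^N$, by invariance for unitary $Y$ and by analyticity for all $Y$. The two functionals are therefore proportional. Both see only the homogeneous part of degree $2kN$, so one may rescale $U\to yU$. This gives (\ref{eq:dual}). Laplace's method at $U=1$, with $Y=N$, gives the size of $b_N$.

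The $a$th block column of $1-(U\otimes1)\mathcal B$ has the Gram matrix $|\mathcal B_a-\bar U_{aa}|^2+1-|U_{aa}|^2$. For $B'=B$, this has the same eigenvalues as $J(|u_a|,|U_{aa}|)$. Fischer's inequality gives (\ref{eq:Had}).
\end{proof}

\subsection{Proof of Theorem~\ref{t:global}}

The logarithmic potential of the spectrum will be bounded above everywhere by Lemma~\ref{l:dual}, and below at the eigenvalues by Lemma~\ref{l:KR}. No estimate of a least singular value is needed.

\emph{Step 0: The functions $\gamma$ and $V$.} One has $J\ge1-\beta^2$. Apart from its first $t$ diagonal entries, $J$ is a section of a stationary band matrix. Fischer's inequality and Kingman's subadditive ergodic theorem give the limit $\gamma$. By (\ref{eq:detJ}) and Hadamard's inequality,
\[
0\le\gamma\le\langle\log(1+\varrho^2v_1v_{1+t})\rangle .
\]
Since $J$ is affine in $\beta$, $\gamma$ is concave in $\beta$. The last determinant in (\ref{eq:detJ}) is a sum of squared moduli of polynomials in $u$, and depends only on $|u|$. Its logarithm is radial and subharmonic, so $\gamma$ is convex in $\log\varrho$.

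Hence $F$ is jointly convex in $(\log\varrho,\log R)$, and $V$ is convex and nondecreasing in $\log R$. From $\gamma\ge0$ one gets $V(R)\ge\log R$. The choice $\varrho=r/R$ gives $V(R)-\log R\to0$ as $R\to\infty$. The choice $\varrho=1/R$ gives $V(R)\le(1-1/r)\log R+C$ for $R\le1$. So $\mu$ is a probability measure and $\mu(\{0\})\ge(1-1/r)_+$.

Now fix a typical volatility sequence. Almost surely, $\sum_j|\lambda_j|\le\|X\|^2\|B\|_1/T\le CN$ for large $T$. The empirical measures are therefore tight. Along a subsequence converging to some $\nu$, their potentials converge in $L^1_{\mathrm{loc}}$ to $V_\nu(\lambda)=\int\log|\lambda-\lambda'|\,\nu(d\lambda')$.

\emph{Step 1: Upper bound.} Fix $\lambda\ne0$ and $\varrho>0$. Lemma~\ref{l:dual} with $k=1$ and $y=\varrho T|\lambda|$ gives
\[
\E|\det(\lambda-\mathbf c(t))|^2\le CN^2\Big(\frac N{e\varrho T}\Big)^{2N}\max_{0\le\beta\le1}e^{2\beta\varrho T|\lambda|}\det J(\varrho,\beta).
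\]
One has $J(\varrho,\beta)\le\max\{\frac\beta{\beta'},\frac{1-\beta}{1-\beta'}\}J(\varrho,\beta')$. So, at the cost of a factor $e^{\epsilon T}$, the maximum can be taken over a finite subset of $(0,1)$. Optimizing in $\varrho$ gives the bound $\exp(2NV(|\lambda|)+o(N))$. By the Borel--Cantelli lemma and Fubini's theorem, $V_\nu(\lambda)\le V(|\lambda|)$ almost everywhere. By subharmonicity, this holds for all $\lambda\ne0$.

\emph{Step 2: Lower bound on the support.} Let $\mathcal K\subset\mathbb C\setminus\{0\}$ be compact. Call $\lambda_j\in\mathcal K$ bad if $N^{-1}\sum_{i\ne j}\log|\lambda_j-\lambda_i|\le V(|\lambda_j|)-\epsilon$. By Lemma~\ref{l:KR}, the mean number of bad eigenvalues is at most
\begin{equation}\label{eq:bad}
\E\,\frac{T^{2(N-1)}}{(N-1)!\,A^{N-1}}\,e^{2N(V(|z|/T)-\epsilon)}\,1_{z/T\in\mathcal K}.
\end{equation}
The fraction is at most $(CT/A)^{N-1}$. For large $C'$, the region $A>C'T$ contributes an exponentially small amount. So does the region $A<T/C'$, because $|x|^2\ge|z|^2/A$ and $\E e^{|x|^2/2}=2^T$.

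Cover the remaining compact range of $(z/T,A/T)$ by small neighborhoods of points $(\lambda,r/\varrho^2)$. For each such point, choose $\beta$ with $F\ge2rV(|\lambda|)-r\epsilon/2$. For every real $\varphi$,
\[
\E\exp\big(2\beta\varrho\re(e^{i\varphi}z)-\varrho^2A\big)=1/\det J(\varrho,\beta).
\]
Take $\varphi=-\arg\lambda$. By Markov's inequality, the mean of the fraction in (\ref{eq:bad}) over a sufficiently small neighborhood is at most $e^{-TF+\epsilon N/2}$. Thus (\ref{eq:bad}) is exponentially small, and almost surely there are no bad eigenvalues for large $T$.

Every $\lambda\in\operatorname{supp}\nu\setminus\{0\}$ is a limit of eigenvalues. Truncating the logarithm from below and passing to the limit gives $V_\nu(\lambda)\ge V(|\lambda|)$.

\emph{Step 3: The mass at zero.} Let $n_0=\lfloor(1-\epsilon)\min(N,T)\rfloor$ and $N_0=N-1-n_0$. At least $(1-\epsilon/2)T$ entries of $B$ exceed a positive constant, so $\E A^{-n_0}\le(C/T)^{n_0}$. Lemma~\ref{l:KR}, together with $|z|^2\le A|x|^2$ and $|x|^{2N_0}\le2^{N_0}N_0!\,e^{|x|^2/2}$, gives
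\[
\E\sum_{\lambda_j\ne0}\frac{|\lambda_j|^{2N_0}}{\prod_{i\ne j}|\lambda_j-\lambda_i|^2}\le\frac{T^{2n_0}}{(N-1)!}\,\E\frac{|x|^{2N_0}}{A^{n_0}}\le C^N .
\]
So, eventually, $\prod_{i\ne j}|\lambda_j-\lambda_i|\ge C^{-N}|\lambda_j|^{N_0}$ for all $\lambda_j\ne0$.

Let $n_\delta$ be the number of eigenvalues in $|\lambda|\le\delta<1$, and let $\lambda_j$ be the largest of them in modulus. If $\lambda_j\ne0$, the same product is at most $C^N|\lambda_j|^{n_\delta-1}$. Hence $n_\delta\le N_0+1+CN/\log(1/\delta)$.

If $\lambda_j=0$, then $n_\delta\le(N-T+t)_+$, since $M$ almost surely has at least $\min(N,T-t)$ nonzero eigenvalues. To see this, give the return vectors along a chain $a,a+t,\dots$ the values $e_1,\dots,e_\ell,e_1,0,\dots$, using different basis vectors on different chains. This makes $M$ a permutation of $\min(N,T-t)$ basis vectors. The relevant coefficient of the characteristic polynomial is therefore a nonzero polynomial in the data. It follows that $\nu(\{0\})\le(1-1/r)_+\le\mu(\{0\})$.

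\emph{Step 4: Identification.} The function $W=V(|\cdot|)-V_\nu$ is nonnegative on $\mathbb C\setminus\{0\}$. It vanishes on $\operatorname{supp}\nu\setminus\{0\}$ and is subharmonic off the support. The continuity principle states that a potential whose restriction to the support is continuous at a point is itself continuous there~\cite[Thm.~3.1.3]{Ransford}. So $W$ is continuous, and hence subharmonic, on all of $\mathbb C\setminus\{0\}$.

The circular mean of $W$ is thus convex in $\log R$, with slope $\mu(|\lambda|\le R)-\nu(|\lambda|\le R)$. By Step 3, this slope is nonnegative. The mean also lies between $0$ and $V(R)-\log R$, which tends to zero at infinity. Therefore $W=0$ and $\nu=\mu$.\qed

\section{Toy Model: IID volatilities}\label{s:Toy}

\subsection{Outline}

\emph{Definition.} From now on the $v_a$ are IID with $m_1=1$ and $m_2<\infty$. Put
\[
\kappa=1+rm_2,\qquad \Rext=\sqrt{r\kappa},\qquad g_0=\sqrt{r/\kappa},\qquad w_a=g_0^2v_a^2 .
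\]
Then $\langle w\rangle<1$. Moreover, $\langle w^2\rangle<1$ exactly when $r<r_*$, where $r_*\in[0,\infty]$ is given by (\ref{eq:rstar}). In this \emph{sharp phase}, put
\begin{equation}\label{eq:Sigma}
\tau=\frac{r^2(m_2+2rm_3)^2}{\kappa^2-r^2m_4},\qquad \Sigma^2=\tau+(2\kappa^2-1)r .
\end{equation}
The \emph{soft phase} is defined by Kesten's conditions: $\log w$ is nonarithmetic, and
\begin{equation}\label{eq:K}
\langle w^\alpha\rangle=1,\qquad\langle w^{\alpha_+}\rangle<\infty\qquad\text{for some }1<\alpha<\alpha_+\le2 .
\end{equation}
These conditions imply $r>r_*$. Conversely, they hold for every $r>r_*$ if $v$ has a density and $m_4<\infty$. They also hold for every $r>r_*$ in the Student model (inverse gamma $v$) with more than four degrees of freedom. In that model, $r_*=0$ up to eight degrees of freedom.

\begin{theorem}\label{t:density}
The measure $\mu$ is carried by the disk $|\lambda|\le\Rext$. Let $\mu_\delta=\mu(|\lambda|>\Rext e^{-\delta})$. The density at the edge is
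\[
\lim_{\delta\downarrow0}\frac{\mu_\delta}{2\pi\Rext^2\delta}=\begin{cases}\kappa/(\pi\Sigma^2),&r<r_*,\\ 0,&r\ge r_*.\end{cases}
\]
In the soft phase, $\mu_\delta=\delta^{1/(\alpha-1)+o(1)}$.
\end{theorem}

\emph{Edge scaling.} For a given volatility sample, let $g>0$ solve $h(g)=N$, and put $R_T=N/(gT)$. Define a scale $L$ and a probability density $p$ on $\mathbb R$ as follows.

(i) In the sharp phase, $L=\Sigma\sqrt T$ and $p$ is the standard Gaussian density.

(ii) In the soft phase, $L=(C_*T)^{1/\alpha}$, with $C_*>0$ given by (\ref{eq:Cstar}). Let $\theta_1>\theta_2>\dots$ be a Poisson process on $(0,\infty)$ of intensity $\alpha\theta^{-\alpha-1}d\theta$, so that $\sum\theta_j^2<\infty=\sum\theta_j$. Then $p$ is the conditional density, given $(\theta_j)$, of $\sum_j\theta_j(E_j-1)$, where the $E_j$ are IID exponential variables of mean one.

The Laplace transform $\hat p(s)=\int e^{-sx}p(x)\,dx$ equals $e^{s^2/2}$ in case (i) and $\exp\sum_j\phi(s\theta_j)$ in case (ii).

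\begin{theorem}\label{t:edge}
In the sharp and in the soft phase, the conditional law, given the volatilities, of the point process $\{\Rext T(\lambda_j-R_T)/L\}_j$ converges in distribution to the law of the determinantal process on $\mathbb C$ with the kernel
\begin{equation}\label{eq:kernel}
K_p(\zeta,\zeta')=\frac1\pi\sqrt{p(2\re\zeta)\,p(2\re\zeta')}\int_0^\infty\frac{e^{-s(\zeta+\bar\zeta')}}{\hat p(s)}\,ds .
\end{equation}
Moreover, for all $\epsilon,C>0$, with probability tending to one,
\begin{equation}\label{eq:radius}
|R_T-\Rext|\le T^{\epsilon}\frac LT,\qquad C\frac LT\le\max_j|\lambda_j|-R_T\le T^\epsilon\frac LT .
\end{equation}
\end{theorem}

By rotational symmetry, the same limit holds in every direction. In the sharp phase, $K_p$ is the Ginibre edge kernel, with $K_p(\zeta,\zeta)=\frac1{2\pi}\operatorname{erfc}(\sqrt2\re\zeta)$. This proves (\ref{eq:erfc}) for a given volatility sample, with
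\[
R_{\mathrm b}=R_T,\qquad q_{\mathrm b}=\sqrt{2\kappa}/\Sigma .
\]
In the soft phase, conditioning on $E_2,E_3,\dots$ shows that $p(x)\sim Ce^{-x/\theta_1}$ as $x\to+\infty$. The form (\ref{eq:erfc}) then fails both in width and in shape (Tab.~\ref{tab}).

\begin{table}[h]
\begin{tabular}{|l||c|c|}
\hline
 & Sharp phase & Soft phase\\
\hline\hline
Mass within $\delta$ of the edge & $\asymp\delta$ & $\delta^{1/(\alpha-1)+o(1)}$\\
Width of the edge & $T^{-1/2}$ & $T^{1/\alpha-1}$\\
Edge kernel & Ginibre & random\\
Decay of the profile outside & Gaussian & exponential, with a random rate\\
\hline
\end{tabular}
\caption{Summary of Theorems~\ref{t:density} and~\ref{t:edge}.}\label{tab}
\end{table}

\subsection{The volatility chain}\label{ss:chain}

\emph{Moments.} The matrix $B$ is a direct sum of $t$ independent chains. Numbering the sites of one chain consecutively, one has, for $a<b$,
\begin{equation}\label{eq:entries}
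S(u)_{ab}^2=u^{2(b-a)}\,v_av_{a+1}^2\cdots v_{b-1}^2v_b .
\end{equation}
Each power $B^j$ is a weighted shift with $\langle\|B^j\|_{2q}^{2q}\rangle\le Tm_q^2m_{2q}^{j-1}$. The triangle inequality applied to $S=\sum_{j\ge1}u^jB^j$ gives
\begin{equation}\label{eq:Schatten}
\langle\|S(u)\|_{2q}^{2q}\rangle\le CT\qquad\text{if }q\ge1\text{ and }|u|^{2q}m_{2q}<1 .
\end{equation}
For $u^2m_2<1$, the ergodic theorem gives $h(u)/T\to\bar h(u)=u^2/(1-u^2m_2)$. Note that $\bar h(g_0)=r$ and $g_0\bar h'(g_0)=2\kappa r$.

Next, $\|S\|_4^4=\sum S_{ab}^2S_{a'b'}^2$, summed over ordered pairs of intervals $[a,b]$, $[a',b']$ that share a bond. A common part with $j$ bonds contributes $u^{4j}m_4^{j-1}$ to the mean. Each of its two ends contributes $m_2$ if both intervals stop there, and $2m_3\bar h(u)$ otherwise. Hence
\begin{equation}\label{eq:tau}
\lim\frac{\langle\|S(u)\|_4^4\rangle}T=\big(m_2+2m_3\bar h(u)\big)^2\sum_{j\ge1}u^{4j}m_4^{j-1}.
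\end{equation}
At $u=g_0$, this equals $\tau$ for $r<r_*$ and is infinite otherwise.

\emph{Singular part of the Lyapunov exponent.} In the variables (\ref{eq:detJ}), $\gamma=s\bar h(u)-\Phi(u,s)$, where $\Phi=\lim T^{-1}\Tr\phi(s|S(u)|^2)$. As $(u,s)\to(g_0,0)$,
\begin{equation}\label{eq:Phi}
\frac{\Phi}{s^2}\to\begin{cases}\tau/2,&r<r_*,\\ \infty,&r\ge r_*,\end{cases}\qquad\text{and}\qquad\Phi=s^{\alpha+o(1)}\ \text{ in the soft phase.}
\end{equation}
The upper bounds follow from (\ref{eq:Schatten}) and (\ref{eq:tau}), because $\phi(x)\le x^2/2$ and $\phi(x)\le x^q$ for $x\ge0$ and $1\le q\le2$.

For the lower bounds, note that $x\mapsto\phi(sx^2)$ is convex and increasing on $[0,\infty)$. So $\Tr\phi(s|S|^2)$ can only decrease when $S$ is replaced by a block-diagonal part of itself. Therefore $\Phi\ge\ell^{-1}\langle\Tr\phi(s|S_\ell|^2)\rangle$, where $S_\ell$ belongs to a chain of $\ell$ sites. Fatou's lemma, followed by $\ell\to\infty$, gives the first claim.

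In the soft phase, keep only the corner entry $S_{1\ell}$. Let $d=\langle w^\alpha\log w\rangle>0$ and $\ell=\lceil(1+\epsilon)d^{-1}\log(1/s)\rceil$. Tilt the law of each interior variance by $w^\alpha$ and apply the law of large numbers. This shows that $sS_{1\ell}^2\ge1$ with probability at least $e^{-(1+\epsilon)\alpha d\ell}$, once $(u,s)$ is close enough to $(g_0,0)$. This proves (\ref{eq:Phi}).

\subsection{Borderline of the spectral domain: proof of Theorem~\ref{t:density}}

Let $D=F-2r\log R$. For $R\ge\Rext$, choose $\varrho=r/R\le g_0$. Since $\Tr\mathcal J=2h$, Eq.~(\ref{eq:detJ}) gives $D\le2(1-\beta)(\bar h(\varrho)-r)\le0$. Thus $V(R)=\log R$, and $\mu$ has no mass outside $\Rext$.

Now let $R=\Rext e^{-\delta}$ and $\mathcal D(\delta)=2r(V(R)-\log R)=\inf_\varrho\sup_\beta D$. Put $u=g_0e^{\delta+x}$. For small $x$, $s$ and $\delta$,
\begin{align}
D&=2r(e^x-1-x)-r\log(1+s)+\gamma\nonumber\\
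&=rx^2+2\kappa r(\delta+x)s+\tfrac12rs^2-\Phi(u,s)+o(x^2+s^2+\delta s).\label{eq:D}
\end{align}

\emph{Lower bound.} Fix $s=O(\delta)$ and minimize over $x$. For $|x|\ge C\sqrt s$, the first line and $\gamma\ge0$ give $D\ge s$. For the other $x$, completing the square gives
\[
D\ge(2\kappa r-o(1))\,\delta s-\big(\kappa^2-\tfrac12+o(1)\big)rs^2-\Phi .
\]
In the sharp phase, the choice $s=s_*=2\kappa r\delta/\Sigma^2$ yields $\mathcal D\ge(2\kappa^2r^2/\Sigma^2-o(1))\delta^2$. In the soft phase, the choice $s=\delta^{1/(\alpha-1)+\epsilon}$ with small $\epsilon$ yields $\mathcal D\ge\delta^{\alpha/(\alpha-1)+o(1)}$.

\emph{Upper bound.} Fix $\varrho=g_0e^{\delta+x_0}$ with $x_0=O(\delta)$. Then $x=x_0-s/2+O(s^2)$, and (\ref{eq:D}) becomes
\[
D=rx_0^2+(2\kappa-1)rx_0s+2\kappa r\delta s-\big(\kappa-\tfrac34\big)rs^2-\Phi+o(x_0^2+s^2+\delta s).
\]
This has a nonnegative limit as $s\to0$, and it is negative at $s=C\delta$ for large $C$. By concavity in $\beta$, only $s\le C\delta$ matters in the supremum.

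For $r<r_*$, take $x_0=-(\kappa-\frac12)s_*$. The quadratic part is then maximal at $s_*$, and its value matches the lower bound. For $r\ge r_*$, take $x_0=0$, so that $D\le3\kappa r\delta s-\Phi$. By (\ref{eq:Phi}), $\mathcal D=o(\delta^2)$, and in the soft phase $\mathcal D\le\delta^{\alpha/(\alpha-1)+o(1)}$.

Finally, $\mathcal D$ is convex and its left derivative is $2r\mu_\delta$. The asymptotics of $\mathcal D$ may therefore be differentiated.\qed

\subsection{The previously conjectured master equation is incorrect}

The equation proposed in~\cite{Jarosz} amounts to the Haagerup--Larsen formula~\cite{HL} for the product of $\check{\mathbf c}=\mathbf R^\dagger\mathbf R/T$ with a free Haar unitary, where $\mathbf R=(R_{ia})$. Assume $m_4<\infty$. The limiting second and fourth moments of $\check{\mathbf c}$ are
\[
c_2=r\kappa,\qquad c_4=r+6r^2m_2+r^3(4m_3+2m_2^2)+r^4m_4 .
\]
Near the edge, that formula reads $R^2=c_2-r\mu_\delta(c_4-c_2^2)/c_2+o(\mu_\delta)$. It thus predicts the radius $\Rext$ and the positive edge density $\kappa/(\pi(c_4-c_2^2))$.

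For $r\ge r_*$, this contradicts Theorem~\ref{t:density}. For $r<r_*$, Eq.~(\ref{eq:Sigma}) gives
\[
\Sigma^2-(c_4-c_2^2)=\frac{r^2\,[\operatorname{Var}(v+rv^2)]^2}{\kappa^2-r^2m_4}.
\]
So the conjectured density is too large at the edge for every $r$, unless $v$ is constant. For Student returns with ten degrees of freedom and $r=1/2$, one has $r_*\approx0.517$, $\Sigma^2=689/18$ and $c_4-c_2^2=17/4$. The two edge densities differ by a factor of about nine.

\subsection{Edge scaling: proof of Theorem~\ref{t:edge}}

Fix a small $\epsilon>0$ with $L\le N^{1-20\epsilon}$, and let $\Lambda=LN^\epsilon$. Recall that $L\ge c\sqrt N$. A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$. Matrices written without an argument are evaluated at $u=g$. The proof uses the coordinate
\[
\zeta=\kappa(gz-N)/L,\qquad z=T\lambda,
\]
which differs from that of the theorem by the factor $g/g_0\to1$. The following three lemmas are proved in the appendices.

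\emph{Step 0: Fixing the volatilities.}

\begin{lemma}\label{l:H}
The volatility samples for different $T$, and in the soft phase the $\theta_j$, can be coupled so that almost surely the following hold.

(H1) For some $\delta_0>0$, $h(u)=O(N)$ and $\|S(u)\|_4^2=O(\Lambda)$, uniformly in $|u|\le g_0+\delta_0$.

(H2) $g-g_0=O(\Lambda/N)$ and $\Tr\dot SS^\dagger=\kappa N+o(N)$.

(H3) In the sharp phase, $\|S\|^2=o(L)$ and $\|S\|_4^4\sim\tau T$. In the soft phase, the ordered eigenvalues of $|S|^2/L$ converge in $\ell^2$ to $(\theta_j)$.
\end{lemma}

It therefore suffices to treat deterministic matrices $B$ satisfying (H1)--(H3).

\emph{Step 1: Removing one eigenvalue.} A \emph{compression of order $j$} is a matrix $B'=\Pi B\Pi$, where $\Pi$ is an orthogonal projection of corank $j$. Then $B'_x$ in (\ref{eq:zAn}) is a compression of order $j+1$. Let $S'$ be defined from $B'$ as $S$ is from $B$. A sequence of compressions is \emph{regular} if
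\[
\|S'(u)-S(u)\|=O(\sqrt LN^{-8\epsilon})\ \text{ on a fixed disk around }g_0,\qquad \det(1-u_NB')\to\kappa^j\ \text{ whenever }u_N\to g_0 .
\]
All estimates for regular compressions depend only on this disk and on these error bounds. The matrix $B$ itself is regular of order $0$.

The difference $S'-S$ has rank at most $2j$. Hence, for regular $B'$, (H1) holds near $g_0$ for $S'$ and, by Cauchy's estimates, for its derivatives. Furthermore,
\begin{equation}\label{eq:stable}
\big\||S'|^2-|S|^2\big\|_1=O(LN^{-7\epsilon}),\quad \Tr\dot S'S'^\dagger=\kappa N+o(N),\quad \Tr S'(u)=o(\sqrt N),\quad \Tr S'^2=o(N).
\end{equation}
For a compression of order $j$, define the measure
\[
\mathcal M_{B'}(dx)=\frac{n^{N-j-1}}{(N-j-1)!}\,\mathbb P(dx).
\]

\begin{lemma}\label{l:step}
(i) Uniformly over compressions of a fixed order, $\mathcal M_{B'}(1\le|z|\le N^3)\le N^C$. The part of this set with $|n-N|>\sqrt N\log N$ has negligible mass.

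(ii) If $B'$ is regular, the image of $\kappa^{2j+2}(N/L)\mathcal M_{B'}$ under $x\mapsto\zeta$ converges vaguely to $\pi^{-1}p(2\re\zeta)\,d^2\zeta$. For bounded $\zeta$, the compression $B'_x$ is regular outside a set of negligible mass.
\end{lemma}

\emph{Step 2: The remaining determinants.} For a compression $B'$ of order $k$, and a Gaussian matrix $X'$ with $N-k$ rows, put
\[
\mathcal F_{B'}=\E\prod_{a=1}^k\big|\det(1-X'B'X'^\dagger/z_a)\big|^2 .
\]
Let $\Delta$ denote the Vandermonde determinant.

\begin{lemma}\label{l:F}
Uniformly for bounded $\zeta_1,\dots,\zeta_k$, one has $\mathcal F_{B'}\le N^C$. If $B'$ is regular, then
\[
\Big(\frac L{\kappa^2N}\Big)^{k^2}|\Delta(\zeta)|^2\,\mathcal F_{B'}\to\det\Big[\int_0^\infty\frac{e^{-s(\zeta_a+\bar\zeta_b)}}{\hat p(s)}\,ds\Big]_{a,b=1}^k .
\]
\end{lemma}

\emph{Step 3: Correlation functions.} Let $B^{(0)}=B$ and $B^{(j)}=B^{(j-1)}_{x_j}$. Let $f\ge0$ be continuous and compactly supported. Applying Lemma~\ref{l:KR} $k$ times gives the exact formula
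\begin{equation}\label{eq:kpoint}
\E\sum_{j_1,\dots,j_k\ \mathrm{distinct}}f(\zeta_{j_1},\dots,\zeta_{j_k})=\int\prod_{j=1}^k\mathcal M_{B^{(j-1)}}(dx_j)\,\frac{|\Delta(z)|^2}{\prod_j|z_j|^{2(k-j)}}\,\mathcal F_{B^{(k)}}\,f(\zeta_1,\dots,\zeta_k).
\end{equation}
The fraction equals $(1+o(1))(L/\kappa N)^{k(k-1)}|\Delta(\zeta)|^2$. The polynomial bounds in Lemmas~\ref{l:step} and~\ref{l:F} hold for all compressions. Configurations in which some $B^{(j)}$ is not regular therefore contribute a negligible amount. On the others, the constants cancel:
\[
\prod_{j=1}^k\frac L{\kappa^{2j}N}\cdot\Big(\frac L{\kappa N}\Big)^{k(k-1)}\Big(\frac{\kappa^2N}L\Big)^{k^2}=1 .
\]
Hence (\ref{eq:kpoint}) converges to $\int f\det[K_p(\zeta_a,\zeta_b)]$. The kernel is positive semidefinite and locally bounded, so these determinants are at most $C^k$ on compact sets. They thus determine the limiting point process, and convergence in law follows.

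\emph{Step 4: The spectral radius.} The first bound in (\ref{eq:radius}) follows from (H2). Fix a large $C$. In the limiting process, the number of points in the box $C<\re\zeta<C+1$, $|\im\zeta|<y$ has mean $cy$ with $c>0$, and variance at most its mean. Chebyshev's inequality and $y\to\infty$ give the lower bound on the spectral radius. The upper bound is proved in App.~\ref{a:out}.\qed

\section{Conclusions}

\subsection{Summary}

With a common random volatility, the noise spectrum of the TLCE is governed by a Lyapunov exponent built from the whole volatility process. For IID volatilities with $m_2<\infty$, its outer edge is sharp only for $r<r_*$. In the soft phase, the edge is shaped by the most volatile stretches of the sample, and noise eigenvalues exceed the radius $R_T$ by $T^{1/\alpha-1+o(1)}$. A test for lagged correlations with a margin of order $T^{-1/2}$ around $R_T$ would then reject the true null hypothesis with probability tending to one.

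\subsection{Open problems}

The following are not settled here: (i) the local statistics at $r=r_*$; (ii) the limiting law of the spectral radius; (iii) the inner edge for $r>1$; (iv) real or non-Gaussian $X_{ia}$; (v) the edge for dependent volatilities, although Theorem~\ref{t:global} covers their global spectrum.

\appendix

\section{Singular values of the volatility chain: proof of Lemma~\ref{l:H}}

By Skorokhod's representation, it is enough to prove the statements in probability, and the last one in distribution.

\emph{Conditions (H1) and (H2).} The entries of $B$ are nonnegative, so both norms in (H1) are largest at $u=g_0+\delta_0$. The first bound follows from the ergodic theorem. The second follows from (\ref{eq:Schatten}), with $q=2$ in the sharp phase and with $q$ slightly below $\alpha$ in the soft phase.

The squared entries of $B^j$ split into $j+1$ families of independent variables. For the same $q$, the von Bahr--Esseen inequality and summation over $j$ give $\langle|h(g_0)-\langle h(g_0)\rangle|^q\rangle\le CT$. Also $\langle h(g_0)\rangle=N+O(1)$. Since $h(u)/u^2$ is nondecreasing, $|g^2/g_0^2-1|\le|N/h(g_0)-1|$. This proves the bound on $g$.

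Convexity of $h$ gives $\Tr\dot SS^\dagger=gh'(g)/2\sim\kappa N$. By Cauchy's estimates, $\|S(g)-S(g_0)\|_4=O(\Lambda^{3/2}/N)=o(\sqrt L)$. So (H3) may be proved at $u=g_0$.

\emph{Sharp phase.} Truncate the series $\sum_jg_0^jB^j$. As in (\ref{eq:Schatten}), the remainder has an arbitrarily small value of $\langle\|\cdot\|_4^4\rangle/T$. For the truncated series, the ergodic theorem applies to $\|\cdot\|_4^4$. Its operator norm is $o(T^{1/4})$, because it is a band matrix whose entries have finite fourth moments. Together with (\ref{eq:tau}), this proves (H3).

\emph{Soft phase, Step 1: Blocks.} Cut the chains into blocks of $\ell=\lfloor\sqrt T\rfloor$ sites. The entries of $S(g_0)$ that do not lie within one complete block have a mean sum of squares $O(T/\ell+\ell)=o(L)$. They can be discarded.

Within a block, put $Z_b=\sum_{a<b}S_{ab}^2/v_b$. By (\ref{eq:entries}),
\[
Z_1=0,\qquad Z_{b+1}=g_0^2v_b+w_bZ_b .
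\]
The $Z_b$ increase in distribution to the stationary solution $Z$. Under (\ref{eq:K}) and the nonarithmetic condition, the Kesten--Goldie theorem~\cite{KG} states that $\mathbb P(Z>x)\sim C_+x^{-\alpha}$ with $0<C_+<\infty$.

Fix $0<\epsilon'<1/\alpha-1/2$ and put $y=L^{1-\epsilon'}$. Choose $\alpha_-\in(1,\alpha)$ so close to $\alpha$ that
\[
y^{\alpha_+-\alpha_-}=o(L^{\alpha_+-\alpha}),\qquad y^{\alpha-\alpha_-}=o(\ell).
\]
Let $\varsigma$ be the first $b$ with $Z_b>y$. Then $\mathbb P(\varsigma\le\ell)\le C\ell y^{-\alpha}\to0$. The variances $v_\varsigma,v_{\varsigma+1},\dots$ are independent of $(\varsigma,Z_\varsigma)$.

\emph{Step 2: Reduction to rank one.} Split the entries of each block into three groups.

(i) If $b<\varsigma$, then $S_{ab}^2\le yv_b$. Hence $\langle S_{ab}^{2\alpha_+};b<\varsigma\rangle\le Cy^{\alpha_+-\alpha_-}\langle w^{\alpha_-}\rangle^{b-a}$. Sum over the diagonals as in (\ref{eq:Schatten}). The matrix formed by all these entries has $\langle\|\cdot\|_{2\alpha_+}^{2\alpha_+}\rangle\le CTy^{\alpha_+-\alpha_-}=o(L^{\alpha_+})$.

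(ii) The entries with $a\ge\varsigma$ have a total mean sum of squares at most $(T/\ell)\,\mathbb P(\varsigma\le\ell)\,C\ell=O(T^{1/2+\epsilon'})=o(L)$.

(iii) The entries with $a<\varsigma\le b$ form a matrix of rank one. Its squared norm is $Z_\varsigma Z'$, where $Z'=\sum_{b\ge\varsigma}w_\varsigma\cdots w_{b-1}v_b$. Extend this sum to infinity, using fresh variances for each block. This changes the squared norms by a total of mean $O(T/\ell)=o(L)$. Then $g_0^2Z'$ has the law of $Z$, and is independent of $(\varsigma,Z_\varsigma)$.

All the discarded matrices are $o(\sqrt L)$ in the norm $\|\cdot\|_4$, in probability. By Mirsky's inequality for singular values, it remains to treat the IID variables $Z_\varsigma Z'1_{\varsigma\le\ell}/L$, one for each block.

\emph{Step 3: Poisson limit.} Put $\psi(x)=\langle(g_0^2v+wx)^\alpha\rangle-x^\alpha$. Since $\langle w^\alpha\rangle=1$, one has $0<\psi(x)\le C(1+x^{\alpha-1})$. Optional stopping and uniform integrability give
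\[
\langle Z_{\min(\varsigma,\ell)}^\alpha\rangle=\sum_{b<\ell}\langle\psi(Z_b);b<\varsigma\rangle\sim\ell\langle\psi(Z)\rangle .
\]
The event $\varsigma>\ell$ contributes at most $Cy^{\alpha-\alpha_-}=o(\ell)$ to the left side. Moreover, $\langle Z_\varsigma^{\alpha_+};\varsigma\le\ell\rangle\le C\ell y^{\alpha_+-\alpha_-}$. So the event $Z_\varsigma>\delta L$ contributes $o(\ell)$, for every $\delta>0$. Set
\begin{equation}\label{eq:Cstar}
C_*=C_+\,g_0^{-2\alpha}\langle\psi(Z)\rangle .
\end{equation}
Conditioning on $Z_\varsigma$ and using the tail of $Z'$ gives
\[
(T/\ell)\,\mathbb P(Z_\varsigma Z'>\theta L,\ \varsigma\le\ell)\to\theta^{-\alpha}.
\]
This is the Poisson convergence. The left side is also at most $C\theta^{-\alpha}$ for all $\theta>0$. Hence the values below $\theta$ have a mean sum of squares $O(\theta^{2-\alpha})$, and the convergence holds in $\ell^2$.\qed

\section{Removing one eigenvalue: proof of Lemma~\ref{l:step}}

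Let $\chi(n)=n^{N-j-1}e^{-n}/(N-j-1)!$ be the gamma density. The proof rests on the identity
\begin{equation}\label{eq:square}
|x-uB'x|^2=|x|^2-n+A\,|u-n/z|^2 .
\end{equation}

\emph{Step 1: Part (i).} Integrate over the disk $|u-n/z|\le\min(1,A^{-1/2})$. For $|z|\ge1$, Eq.~(\ref{eq:square}) gives
\[
e^{n-|x|^2}\le C(1+A)\,e^{n/T}\int_{|u|\le n+1}\exp\Big(-\frac{T|x-uB'x|^2+|x|^2}{T+1}\Big)d^2u .
\]
The integral of the last exponential against $\pi^{-T}dx$ is at most $e/\det(|1-uB'|^2+1/T)$. With $B$ in place of $B'$, this determinant is at least one. The two matrices differ by a bounded rank, and their spectra lie in $[1/T,CN(1+|u|)^2]$. So the integral is at most $(N(1+|u|))^C$.

The mass of $\{1\le|z|\le N^3,\ m\le n\le m+1\}$ is therefore at most
\[
(N+m)^C\sup_{m\le n\le m+1}e^{n/T}(1+1/n)\chi(n).
\]
Summation over $m$ proves (i).

\emph{Step 2: Change of variables.} Adjoin the variable $u=n/z+A^{-1/2}G$, where $G$ is an independent standard complex Gaussian number. Put $\xi=(1-uB')x$. By (\ref{eq:square}), the measure $\mathcal M_{B'}$ becomes
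\begin{equation}\label{eq:tilt}
\frac{A\,\chi(n)}{\pi\,|\det(1-uB')|^2}\,d^2u\ \mathbb P(d\xi),
\end{equation}
where $\xi$ is standard Gaussian. Let $B'$ be regular, and write $S$ for $S'$. With $Y(u)=|S(u)\xi|^2$ and $\omega(u)=\xi^\dagger S(u)\xi$,
\begin{equation}\label{eq:Yomega}
uB'x=S(u)\xi,\qquad uz=Y+\omega,\qquad A=Y/|u|^2,\qquad n=|Y+\omega|^2/Y .
\end{equation}

\emph{Step 3: Localization.} Restrict to bounded $\zeta$. By (i) and the Gaussian tail of $G$, only a negligible mass lies outside the set
\[
|n-N|\le\sqrt N\log N,\qquad u=g(1+\eta),\quad|\eta|\le\Lambda N^{-1}\log^3N .
\]
On this set the density (\ref{eq:tilt}) is polynomially bounded, so any negligible event for $\xi$ can be discarded. By the Hanson--Wright inequality, (H1), (\ref{eq:stable}) and a net argument, one may assume that, for all $u,u'$ in a fixed disk around $g_0$,
\begin{gather}
|\xi^\dagger S(u')^\dagger S(u)\xi-\Tr S(u')^\dagger S(u)|\le\Lambda\log^2N,\nonumber\\
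|\omega(u)|\le\sqrt N\log^2N,\qquad|S(u')^\dagger S(u)\xi|\le\Lambda\log N .\label{eq:good}
\end{gather}
On the $\eta$-disk, Cauchy's estimates then give $Y\sim N$, $u\partial_uY=\kappa N+o(N)$ and $\partial_u\omega=O(\sqrt N\log^2N)$.

By (\ref{eq:Yomega}), the map $(\re\eta,\im\eta)\mapsto(n,L\im\zeta)/N$ has the derivative $\diag(2\kappa,-\kappa)+o(1)$. It sends $0$ to within $O(\Lambda N^{-1}\log^2N)$ of $(1,0)$. It is therefore injective, and covers the required range of $(n,\im\zeta)$. In these variables, (\ref{eq:tilt}) is asymptotically a product measure,
\begin{equation}\label{eq:product}
(1+o(1))\,\frac L{2\pi\kappa^{2j+2}N}\ \chi(n)\,dn\ d(\im\zeta)\ \mathbb P(d\xi).
\end{equation}

\emph{Step 4: The law of $\re\zeta$.} Under (\ref{eq:product}), the variables $\Xi=Y(g)-N$, $\omega_0=\omega(g)$ and $n-N$ are $O(L)$ in probability. Hence $\eta=O(L/N)$ in probability. Up to errors which are $o(L)$ in probability,
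\[
Y-N=\Xi+2\kappa N\re\eta,\qquad n=Y+2\re\omega_0,\qquad\re(gz)=Y+\re\omega_0-N\re\eta .
\]
Eliminating $Y$ and $\eta$ gives
\[
2L\re\zeta=\Xi-2(\kappa-1)\re\omega_0+(2\kappa-1)(n-N)+o(L).
\]
In the soft phase $\sqrt N=o(L)$, so only $\Xi$ survives. By (H3) and (\ref{eq:stable}), $\Xi/L$ converges in law to $\sum\theta_j(E_j-1)$.

In the sharp phase, the first two terms are an asymptotically centered quadratic form in $\xi$. Its matrix $|S|^2-(\kappa-1)(S+S^\dagger)$ has norm $o(L)$. Since $\Tr S^2S^\dagger=(\kappa-1)N+o(N)$, its variance is $\|S\|_4^4-2(\kappa-1)^2N+o(N)$. The independent third term adds the variance $(2\kappa-1)^2N$. The sum is asymptotically Gaussian, with variance $\tau T+(2\kappa^2-1)N\sim L^2$.

In both phases, the limiting law of $2\re\zeta$ has the density $p$. With (\ref{eq:product}), this proves the vague convergence.

\emph{Step 5: Regularity of $B'_x$.} Let $e=S(u)\xi/\sqrt Y$, $\mathcal G(u')=(1-u'B')^{-1}$ and $d(u')=e^\dagger\mathcal G(u')e$. Then $\Pi_x=1-ee^\dagger$, and the Schur complement formulae read
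\[
\det(1-u'B'_x)=d(u')\det(1-u'B'),\qquad(1-u'B'_x)^{-1}=\mathcal G-\frac{\mathcal Gee^\dagger\mathcal G}{d}+ee^\dagger .
\]
One has $\mathcal G(u')S(u)=u\,(S(u')-S(u))/(u'-u)$ and $|S(u')\xi|\le C\sqrt N$. By Cauchy's estimates, $|\mathcal G(u')e|\le C$ on a smaller fixed disk. So $d$ is bounded and holomorphic there. Moreover, $d(u)=u\partial_uY/Y\to\kappa\ge1$.

Consequently $|d|\ge1/2$ on a fixed disk around $g_0$, and $d(u_N)\to\kappa$ whenever $u_N\to g_0$. By (\ref{eq:good}), $|\mathcal G(u')^\dagger e|\le C\Lambda N^{-1/2}\log N=O(\sqrt LN^{-8\epsilon})$. Both conditions of regularity follow.\qed

\section{Products of characteristic polynomials: proof of Lemma~\ref{l:F}}

Apply (\ref{eq:dual}) with $N'=N-k$ rows, $y=N'$ and $u_a=N'/z_a$. Then
\[
\frac{u_a}g=1-\frac L{\kappa N}\,(\zeta_a+o(1)),\qquad\mathcal F_{B'}=\frac{\int I_{B'}\,dU}{\int I_0\,dU},\qquad I_{B'}=\frac{e^{N'\Tr(U-1)}}{\det U^{N'}}\det\big(1-(U\otimes1)\mathcal B\big).
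\]

\emph{Step 1: A global bound.} The matrix $J(|u_a|,\beta)$ is a convex combination of $|1-|u_a|B|^2$ and $1+|u_aB|^2$. By (H1), its spectrum lies in $[c/N,CN]$. Replacing $B$ by a compression changes the Gram matrices in the proof of (\ref{eq:Had}) by a bounded rank, and so costs a factor $N^C$. By (\ref{eq:detJ}),
\begin{gather}
|I_{B'}|\le N^C\prod_{a=1}^{2k}\exp\Big(N'(\re U_{aa}-|U_{aa}|)+\Psi_a(1-|U_{aa}|)\Big),\nonumber\\
\Psi_a(s)=s\big(h(|u_a|)-N'\big)-\tfrac12\Tr\phi(s\mathcal J_a),\qquad\mathcal J_a=\mathcal J(|u_a|).\label{eq:Psi}
\end{gather}
The function $\Psi_a$ is concave and vanishes at $0$. By (H1), $h(|u_a|)-N'=O(L)$ and $\|\mathcal J_a-\mathcal J(g)\|_2=o(L)$. Furthermore,
\[
\lim_{s_0\to\infty}\ \liminf_{N\to\infty}\ s_0^{-1}\Tr\phi(s_0\mathcal J_a/L)=\infty .
\]
In the sharp phase, this follows from $\|\mathcal J_a\|=o(L)$ and $\Tr\mathcal J_a^2\ge2h(|u_a|)\ge cL^2$. In the soft phase, the leading eigenvalues of $\mathcal J_a/L$ tend to $2\theta_j$, and $\sum\theta_j=\infty$.

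So $\Psi_a(s_0/L)\le-s_0$ for a fixed large $s_0$. Concavity gives $\Psi_a(s)\le C-Ls$ on $[0,1]$. Therefore
\[
|I_{B'}|\le N^C\exp\big(-\tfrac12L\|U-1\|_2^2\big).
\]
This proves $\mathcal F_{B'}\le N^C$. It also shows that the region $\|U-1\|_2^2>L^{-1}\log^2N$ is negligible.

\emph{Step 2: Local expansion.} Let $B'$ be regular. Near $U=1$, use the coordinates
\[
U=\begin{pmatrix}e^{iH_1}&0\\0&e^{iH_2}\end{pmatrix}\begin{pmatrix}\sqrt{1-P_1}&Q\\-Q^\dagger&\sqrt{1-P_2}\end{pmatrix},\qquad P_1=QQ^\dagger,\quad P_2=Q^\dagger Q,
\]
with $k\times k$ matrices $H_i=H_i^\dagger$ and $Q$. The Haar measure has a continuous positive density in these coordinates. Write $U_1,U_2$ for the diagonal blocks of $U$, and $P$ for either $P_i$ when only its spectrum matters. Put
\[
\mathbf u=\diag(u_a),\qquad\boldsymbol\zeta=\diag(\zeta_a),\qquad\|H\|=\|H_1\|+\|H_2\|,\qquad\varepsilon_*=\|H\|+\|P\|+L/N .
\]
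In the remaining region, $\|P\|\le L^{-1}\log^2N$ and $\varepsilon_*\le N^{-5\epsilon}$. Let $\mathcal R$ denote any error of size $o(1+N\|H\|^2+N\|P\|^2+L\|P\|)$.

The logarithm of the scalar factor of $I_{B'}$ is
\begin{equation}\label{eq:scalar}
-\frac N2\sum_{i=1}^2\Tr H_i^2-\frac{iN}2\Tr(H_1P_1+H_2P_2)-N\Tr P-\frac N4\Tr P^2+\mathcal R .
\end{equation}
By the Schur complement formula, the determinant in $I_{B'}$ equals
\[
\det(1-U_1\mathbf u\otimes B')\,\det(1-U_2\bar{\mathbf u}\otimes B'^\dagger)\,\det(1+\mathcal A),\qquad\mathcal A=(Q^\dagger\otimes1)\,\mathcal S_1\,(Q\otimes1)\,\mathcal S_2 .
\]
Here $\mathcal S_1=(\mathbf u\otimes B')(1-U_1\mathbf u\otimes B')^{-1}(e^{iH_1}\otimes1)$, and $\mathcal S_2$ is the same expression with $\bar{\mathbf u},B'^\dagger,U_2,H_2$. The eigenvalues of $U_1\mathbf u$ and $U_2\bar{\mathbf u}$ tend to $g_0$. By regularity, the product of the first two determinants tends to $\kappa^{2k^2}$.

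The Taylor series of $S'$ at $g$, evaluated at the matrix argument $U_1\mathbf u$, gives
\[
\mathcal S_1=(1+\tfrac12P_1)\otimes S'+\eta_1\otimes\dot S'+\mathcal E_1,\qquad\eta_1=iH_1-\tfrac12P_1+\mathbf u/g-1,\qquad\|\mathcal E_1\|_2\le C\varepsilon_*^2\sqrt N,
\]
as well as $\|\mathcal S_1-1\otimes S'\|_4\le C\varepsilon_*\sqrt\Lambda$. The same holds for $\mathcal S_2$, with $S'^\dagger$, $\dot S'^\dagger$ and $\eta_2=iH_2-\frac12P_2+\bar{\mathbf u}/g-1$. By (\ref{eq:stable}),
\begin{equation}\label{eq:trA}
\Tr\mathcal A=N\Tr P+N\Tr P^2+\kappa N\Tr(P_1\eta_1+P_2\eta_2)+\mathcal R .
\end{equation}
The matrix $\mathcal A_0=P_2\otimes SS^\dagger\ge0$ satisfies $\|\mathcal A_0\|_2\le C\log^2N$ and $\|\mathcal A-\mathcal A_0\|_2\le N^{-3\epsilon}$. Differentiating along the segment from $\mathcal A_0$ to $\mathcal A$ gives
\[
\log\det(1+\mathcal A)=\Tr\mathcal A-\Tr\phi(\mathcal A_0)+o(1).
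\]
Combining this with (\ref{eq:scalar}) and (\ref{eq:trA}),
\begin{align*}
I_{B'}=\kappa^{2k^2}\exp\Big(&-\frac N2\Tr(H_1^2+H_2^2)+iN\big(\kappa-\tfrac12\big)\Tr(H_1P_1+H_2P_2)-N\big(\kappa-\tfrac34\big)\Tr P^2\\
&-L\Tr(P_1\boldsymbol\zeta+P_2\bar{\boldsymbol\zeta})-\Tr\phi(\mathcal A_0)+\mathcal R\Big).
\end{align*}

\emph{Step 3: The limit.} Rescale $H_i\to H_i/\sqrt N$ and $Q\to Q/\sqrt L$. Since $\kappa\ge1$, the two negative quadratic terms absorb the quadratic part of $\mathcal R$. The terms linear in $P$ are dominated by the $\Tr P^2$ term in the sharp phase. In the soft phase they are dominated by $\Tr\phi(\mathcal A_0)$, because $\sum\theta_j=\infty$. So dominated convergence applies.

In the sharp phase, the Gaussian integral over $H_1,H_2$ leaves the following total coefficient of $-\Tr P^2$:
\[
\lim\frac{N(\kappa-\frac12)^2+N(\kappa-\frac34)+\frac12\|S\|_4^4}{L^2}=\frac12 .
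\]
In the soft phase $N/L^2\to0$, and $\Tr\phi(\mathcal A_0)\to\sum_j\Tr\phi(\theta_jP)$. In both cases, the resulting factor is $1/\det\hat p(P)$.

By Laplace's method, the denominator $\int I_0\,dU$ gives the same normalization of the $H$-integrals, multiplied by $(\pi/N)^{k^2}$. Thus
\[
\Big(\frac L{\kappa^2N}\Big)^{k^2}\mathcal F_{B'}\to\frac1{\pi^{k^2}}\int\frac{e^{-\Tr(QQ^\dagger\boldsymbol\zeta+Q^\dagger Q\bar{\boldsymbol\zeta})}}{\det\hat p(Q^\dagger Q)}\,dQ .
\]
Take the singular value decomposition of $Q$. Apply the Harish-Chandra--Itzykson--Zuber formula to both unitary factors, and then Andr\'eief's identity. The result is $|\Delta(\zeta)|^{-2}$ times the determinant in the lemma, up to a constant depending only on $k$.

To find the constant, take $\hat p=1$ and $\re\zeta_a>0$. The Gaussian integral is then $\prod_{a,b}(\zeta_a+\bar\zeta_b)^{-1}$, and Cauchy's determinant shows that the constant is one.\qed

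\section{No eigenvalues beyond the edge}\label{a:out}

With probability tending to one, $\|M\|\le N^3$. Consider the annulus
\[
N/g+\Lambda\log^4N\le|z|\le N^3 .
\]
By (\ref{eq:kpoint}) with $k=1$, the mean number of eigenvalues of $M$ in this annulus is $\int\mathcal F_{B_x}\,\mathcal M_B(dx)$.

For $|u|\le g$, one has $h(u)\le N|u|^2/g^2$. With $u_1=(N-1)/z$, this gives $h(|u_1|)\le N-1$, so $\Psi_a\le0$ in (\ref{eq:Psi}). The derivation of (\ref{eq:Psi}) is valid for all $|u_a|\le g$. Hence $\mathcal F_{B_x}\le N^C$, and it remains to show that the annulus has negligible $\mathcal M_B$-mass.

Use the representation (\ref{eq:tilt}). By Lemma~\ref{l:step}(i), one may assume $|n-N|\le\sqrt N\log N$ and $|G|\le\log N$. Then $uz=N+O(\sqrt N\log N)$, and therefore
\[
Y(u)=|uz|^2/n\ge N-C\sqrt N\log N,\qquad|u|\le g,\qquad h(u)\le N-c\Lambda\log^4N .
\]
For each fixed $u$, the Hanson--Wright inequality and (H1) show that such a deviation of $Y(u)$ from its mean $h(u)$ has negligible probability. The density (\ref{eq:tilt}) is polynomially bounded on this set, so the mass is negligible. Since $\epsilon$ is arbitrarily small, this proves the last bound in (\ref{eq:radius}).\qed

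\end{document}
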